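# Unpredictable Prevalence Reduces Novel Class Detection Under Distribution Shift to Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

General guarantees for novel class detection under distribution shift have so far been statistical. The learning rules behind them pose intractable optimization problems. With a single target sample, no efficient statistical query algorithm can detect even a linearly separable class.

We show that this obstacle disappears when target data arrives over time and the prevalence of the novel class is partly unpredictable. The familiar population may shift adversarially and adaptively, subject only to a bound on density ratios. Every class that is efficiently learnable *with* labels by statistical queries can then be detected *without* labels in polynomial time, under any data distribution. The degree of the polynomial depends on the miss rate and on the size of the shift relative to the unpredictable part of the prevalence. For i.i.d. prevalences it depends on this ratio alone.

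For conjunctions the running time is polynomial in all parameters, including the ratio. For halfspaces with an inverse-polynomial margin it is quasi-polynomial in all parameters.

## 1 INTRODUCTION

When a new disease reaches a hospital, the rest of the case mix changes too. Planned procedures are postponed, and some patients stay away. A detector that compares new data with old must tell the new class apart from familiar groups that have become more common.

Wald and Saria [2023] showed that this is statistically possible if events that were rare in the past remain rare. Their rule flags as much target data as it can while flagging little source data. It is an instance of reliable agnostic learning [Kalai et al., 2012], and solving it even for conjunctions would yield an algorithm for learning DNF [Kalai and Kanade, 2021]. Without shift the situation is much better: every class learnable by statistical queries (SQ) is efficiently learnable from positive and unlabelled data [Denis, 1998].

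Our goal is a general reduction of the same kind under shift. We work with time series, which Wald and Saria propose as a direction for future work. In the known hard instances, the shift cancels almost exactly every sign of the novel class that an efficient test could see. This requires the shift to be tuned to the current prevalence. We therefore assume that prevalence has a random component which the shift does not anticipate. The learner never observes this component. Our contributions are as follows:

- We reduce novel class detection under adaptive shift to supervised SQ learning, in polynomial time for fixed accuracy and fixed relative size of the shift (Theorem 3.3). The reduction needs no subgroup labels, no bound on the number of latent subgroups, and no model of the density ratio. To our knowledge it is the first such guarantee. The same task is SQ-hard if prevalence varies but is predictable (Proposition 2.1).
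- For linear classes, inverse-polynomially small fluctuations suffice. We obtain fully polynomial time for conjunctions and quasi-polynomial time for halfspaces with a margin (Theorem 3.4).
- Both results come from one algorithm, a domain discriminator that is audited by tests built from its own predictions.

## 2 PROBLEM SETTING

Examples lie in a finite set $\mathcal X\subset[-1,1]^d$ and are described by $\mathrm{poly}(d)$ bits. We identify classifiers with subsets of $\mathcal X$. For a signed measure $\nu$, we write $\nu[\phi]=\int\phi\,d\nu$ and $\|\nu\|_1=\sum_x|\nu(x)|$.

There is a source distribution $P$ and a novelty distribution $N$. They are *separable*: some $h^*\in\mathcal H$ satisfies $P(h^*)=0$ and $N(h^*)=1$. In period $t=1,2,\dots$ the target distribution is
$$P_t=(1-\alpha_t)Q_t+\alpha_tN, \tag{1}$$
where $Q_t$ is a shifted version of $P$ and $\alpha_t$ is the prevalence. The sequence $(Q_t,\alpha_t)_t$ may be random. Conditionally on it, the learner receives independent unlabelled samples from $P$ and from each $P_t$. The setting of Wald and Saria is that of a single period.

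The shift has *size* $\rho>0$ if
$$\alpha_t\le\rho\quad\text{and}\quad|Q_t(B)-P(B)|\le\rho P(B)\qquad\text{for all }t\text{ and all }B\subseteq\mathcal X. \tag{2}$$
The second condition is a linear version of their rare-event assumption, taken over all events. In their notation it reads $d_{1,\beta}(P\|Q_t)\le2\rho\beta$ for every $\beta$. For $\rho\ge1$, condition (2) says only that $Q_t\le(1+\rho)P$. It covers subpopulation shift among any number of arbitrary latent subgroups, provided no subgroup's share grows by more than a factor $1+\rho$.

**Definition 2.1.** A classifier $g$ is a *$(\beta,\varepsilon)$-detector* if $P(g)\le\beta$ and $N(g)\ge1-\varepsilon$.

Such a detector has 0–1 risk at most $(1+\rho)\beta+\alpha_t\varepsilon$ in every period, including future ones.

**Definition 2.2** [Kearns, 1998]. A statistical query is a function $\chi:\mathcal X\times\{0,1\}\to[-1,1]$. It is answered by its mean under the labelled distribution, up to an adversarial error of at most $\tau$, the *tolerance*. A class $\mathcal H$ is *efficiently SQ learnable* if an algorithm reaches error $\varepsilon'$ with probability at least $2/3$, for every distribution and every target in $\mathcal H$. Its running time, its inverse tolerance, and the time to evaluate its queries and output must be $\mathrm{poly}(d,1/\varepsilon')$.

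Examples include conjunctions, boxes and decision lists [Kearns, 1998], as well as halfspaces and constant-degree polynomial threshold functions [Blum et al., 1998, Dunagan and Vempala, 2008].

### 2.1 ASSUMPTIONS NEEDED FOR EFFICIENT LEARNING

Separability and (2) suffice statistically. They do not suffice computationally, even if prevalence varies a great deal. The proof of the following is in Appendix A.1.

**Proposition 2.1.** *Consider algorithms that use statistical queries to $P$ and the $P_t$ to find a $(1/8,1/8)$-detector with probability at least $2/3$.*

- *For halfspaces over $\mathbb R^d$ and $\rho=1$, the number of queries or the inverse tolerance must be $d^{\Omega(\log d/(\log\log d)^3)}$. This holds when the $\alpha_t$ are i.i.d. uniform on $\{0,\alpha\}$, for some $\alpha\ge3/8$.*
- *For conjunctions over $\{\pm1\}^d$ and $\rho=2$, the same holds with the bound $d^{\Omega(\log d)}$ and $\alpha=\Theta(1/d)$.*

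*Both bounds also hold for a single period with prevalence $\alpha$.*

The first item is a translation of the Massart-noise lower bound of Nasser and Tiegel [2022], and we claim no novelty for it. The second is in the spirit of Chen et al. [2020]. Earlier positive results rest on the following assumptions.

**No shift, or fixed class-conditional distributions.** The reduction of Denis [1998] requires $Q_t=P$. Work on learning from several unlabelled samples with different class proportions [Scott and Zhang, 2019] keeps the two class-conditional distributions fixed. Here $Q_t$ changes in every period.

**Known subpopulations or accurate density ratios.** Garg et al. [2022] assume that the shifting subgroups are labelled in the source. Gerych et al. [2022] rely on estimating a propensity score. Roberts et al. [2022] identify latent classes from their varying proportions across domains, which is close in spirit to our setting. They assume finitely many fixed classes, and their guarantee is given an exact domain discriminator. In our setting $dQ_t/dP$ is an arbitrary bounded function and cannot be learned.

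**Separability with an optimization oracle.** This is the setting of Wald and Saria [2023]. Chaudhari et al. [2026] extend their method and analyze it in a linear-Gaussian model. Distribution-free algorithms for the underlying optimization problem, such as those of Kanade and Thaler [2014], take time exponential in a power of the dimension or of the inverse margin.

## 3 AN ASSUMPTION ON UNPREDICTABLE PREVALENCE AND A RUNNING TIME BOUND

In the instances of Proposition 2.1, $Q_t$ is chosen as a function of $\alpha_t$. Our assumption rules out such exact coordination.

**Assumption 3.1.** There is a filtration $(\mathcal F_t)$ such that $Q_t$ and $\alpha_{t-1}$ are $\mathcal F_t$-measurable and, for a known $\sigma>0$,
$$\mathbb E\Big[\,\big|\alpha_t-\mathbb E[\alpha_t\mid\mathcal F_t]\big|\ \Big|\ \mathcal F_t\Big]\ge\sigma\qquad\text{almost surely, for all }t.$$

For example, an adversary who has seen all past prevalences may choose $Q_t$ and a forecast for $\alpha_t$. Nature then perturbs the forecast by uniform noise on $[-2\sigma,2\sigma]$. The case mix may thus respond to the course of the outbreak in any way that respects (2). This is a form of smoothed analysis [Spielman and Teng, 2004, Kalai et al., 2009] in which one number per period is perturbed and all feature distributions remain worst-case.

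We take $\rho$ as known and set
$$\kappa=\rho/\sigma\ge2,\qquad K=12\kappa,\qquad\mu=P+N,\qquad\Gamma_0=P,\qquad\Gamma_t=\frac{P_t-P}{2\rho}\quad(t\ge1).$$
Since $P_t-P=(1-\alpha_t)(Q_t-P)+\alpha_t(N-P)$, condition (2) gives $|\Gamma_t|\le\mu$. Given $T$ periods, let $\pi$ be the distribution on $\{0,\dots,T\}$ with mass $1/2$ at $0$ and mass $1/(2T)$ at every other index.

**Lemma 3.2.** *Under Assumption 3.1 there is a random vector $b\in[-1,1]^{T+1}$ with*
$$\mathbb E\,\big\|N-K\,\mathbb E_{t\sim\pi}[b_t\Gamma_t]\big\|_1\le K/\sqrt T.$$

The proof is in Appendix A.2. If $b$ were known, we could answer statistical queries about $N$ and run a supervised learner. But $b$ encodes the unobserved noise. Simulating a learner of tolerance $\tau$ takes $T$ of order $K^2/\tau^2$, so searching for $b$ takes exponential time. Our algorithm uses only the existence of $b$.

### 3.1 THE REDUCTION AND ITS GUARANTEES

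Both theorems assume separability, (2) and Assumption 3.1. For $\varepsilon,\beta,\delta\in(0,1/2]$, write
$$\Lambda=\frac{d\kappa}{\sigma\varepsilon\beta\delta}.$$
Each time bound also bounds the number of periods, the number of samples, and the time to evaluate the output.

**Theorem 3.3.** *Let $\mathcal H$ be efficiently SQ learnable.*

- *A $(\beta,\varepsilon)$-detector can be found with probability at least $1-\delta$ in time $\Lambda^{O(\kappa^2/\varepsilon^2)}$.*
- *If the $\alpha_t$ are identically distributed and each is independent of $\mathcal F_t$, then time $\Lambda^{O(\kappa^2)}$ suffices. In this case the detector lies in $\mathcal H$ whenever the SQ learner is proper.*

**Theorem 3.4.** *Suppose that an unknown affine function $s:\mathcal X\to[-1,1]$, with coefficients in $[-1,1]$, satisfies $s\ge\gamma$ on the support of $N$ and $s\le-\gamma$ on the support of $P$, for a known $\gamma>0$.*

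- *A $(\beta,\varepsilon)$-detector can be found with probability at least $1-\delta$ in time $\exp\big(O(\log^3(\Lambda/\gamma))\big)$.*
- *If $s$ is constant on the support of $N$, then time $(\Lambda/\gamma)^{O(1)}$ suffices.*

The second item covers all conjunctions over $\{\pm1\}^d$. Take $s=(\tfrac12-\#\{\text{violated literals}\})/d$ and $\gamma=1/(2d)$. The proofs are in Appendices A.4–A.6.

**Takeaways from Theorems 3.3 and 3.4.** The hard halfspace instances of Proposition 2.1 have constant $\rho$ and fluctuations of constant size. At those parameters, Theorem 3.3 gives polynomial time once the fluctuations are unpredictable. Theorem 3.4 gives the same contrast for conjunctions. Tractability therefore comes from unpredictability, and variation alone is not enough.

The exponent in Theorem 3.3 is scale-free, so a rare class is no harder than a common one if the shift is comparably small. Theorem 3.4 handles a rare class under a large shift.

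## 4 BRIDGE: A SELF-AUDITING METHOD FOR NOVEL CLASS DETECTION

The method maintains a domain discriminator
$$r=(r_0,\dots,r_T):\mathcal X\to[0,1]\times[-1,1]^T.$$
It stands in for $f=(d\Gamma_t/d\mu)_{t=0}^T$, which we cannot learn. For every function $\psi$, the true $f$ satisfies the bridge sampling identity $\Gamma_t[f_0\psi]=P[f_t\psi]$ [Meng and Wong, 1996]. We ask only that $r$ nearly satisfy this identity on selected *tests* $\psi:\mathcal X\to[-1,1]$. The violation is
$$\Delta_t(\psi)=\Gamma_t[r_0\psi]-P[r_t\psi],$$
and it can be estimated from samples.

Violations are corrected by boosting, as in multicalibration [Trevisan et al., 2009, Hébert-Johnson et al., 2018]. Tests that are polynomials in the predictions come from low-degree multicalibration [Gopalan et al., 2022].

Put $\theta=\beta/8$ and $A=\{r_0>\theta\}$. Points outside $A$ are flagged as novel. Let $A_t$ be the set of points in $A$ at which $t$ is the first index with $|r_t|=\|r\|_\infty$. Here and below, $\|r\|_\infty$ denotes the function $x\mapsto\max_t|r_t(x)|$. The *guard tests* are
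$$\psi_*=\theta\,1_A/r_0,\qquad\psi_t=\mathrm{sign}(r_t)\,1_{A_t}\psi_*\quad(1\le t\le T).$$
Further tests come from a *sampler*, a randomized procedure that produces a test from $r$ and fresh source samples.

> **Algorithm 1: BRIDGE**
>
> **Input:** a sampler, $\beta$, $\delta$, and an accuracy $\eta\le\theta$.
>
> Set $T=\lceil(4K/(\delta\eta))^2\rceil$, $\xi=\eta/(12KT)$, $M=\lceil16(T+1)/\xi^2\rceil+1$ and $r\equiv0$. Repeat the following at most $M$ times, using fresh samples for every estimate.
>
> 1. Estimate $P(A^c)$ to within $\beta/4$. If the estimate is at least $3\beta/4$, set $v=1_{A^c}\,\mathbf e_0$ and go to step 4.
> 2. Draw $\lceil\xi^{-1}\ln(4M/\delta)\rceil$ tests from the sampler and add the guard tests. Estimate each $\Delta_t(\psi)$ to within $\xi$. If all estimates have absolute value below $2\xi$, **return** $g=A^c$.
> 3. Otherwise take a violating pair $(t,\psi)$ and set $v=\pm\psi\cdot(r_0\mathbf e_t-r_t\mathbf e_0)$, with the sign of the estimate.
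> 4. Replace $r$ by $r+\xi v/4$, clipped coordinatewise to its range.

For the analysis, define
$$L=K\,\mathbb E_{t\sim\pi}[b_tr_t],\qquad\mathrm{err}(\Psi)=\big|N[r_0\Psi]-P[L\Psi]\big|.$$
Then $|L|\le K$, and $\mathrm{err}$ is a seminorm on functions. The algorithm cannot compute either quantity. The next result, proved in Appendix A.3, says that it nevertheless enforces the bridge identity between $P$ and the unobserved $N$.

**Proposition 4.1.** *Algorithm 1 runs in time polynomial in $\Lambda$, $1/\eta$, and the cost of drawing and evaluating a test. With probability at least $1-\delta$ it returns, and at that point:*

1. $P(g)\le\beta$;
2. $\mathbb E_{\psi\sim\mathrm{sampler}(r)}\,\mathrm{err}(\psi)\le\eta$;
3. $N(A)\le P[1_AL/r_0]+\eta/\theta$ *and* $P\big[1_A\|r\|_\infty/r_0\big]\le3$.

### 4.1 CHOOSING THE TESTS

**From an SQ learner.** Suppose much of $N$ remains unflagged. By item 3, there is then a region on which $L$ is substantially positive. We can guess such a region by Maurey's sampling argument [Pisier, 1981], using only logarithmically many signs.

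On that region, reweighting $N$ by $r_0/L$ makes it look like $P$. A supervised learner must be able to tell these two distributions apart, since $h^*$ separates them. Running the learner on random labels reveals a query that does so, an idea familiar from SQ lower bounds [Blum et al., 1994]. Finally, $1/L$ is approximated by a polynomial of logarithmic degree, and every power of $L$ is an average of products of coordinates of $r$. Such products can be tested without knowing $b$.

Formally, put $\hat r=r/\|r\|_\infty$ on $A$. The sampler $\mathsf{Learn}$ has parameters $\ell,k,m$ and proceeds as follows.

1. Draw $t_1,\dots,t_m\sim\pi$ and uniform signs $z_1,\dots,z_m$. Set $\tilde L=\frac Km\sum_iz_i\hat r_{t_i}$ and $R=\{x\in A:\tilde L(x)\ge\ell\}$.
2. Run the SQ learner with error parameter $1/4$ on $P(\cdot\mid R)$, with independent uniform labels. Form a list consisting of $\chi(\cdot,1)$ for each query $\chi$, the learner's output, and the constant $1$.
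3. Draw $\phi$ uniformly from the list, $j$ uniformly from $\{0,\dots,k-1\}$, and $t'_1,\dots,t'_j\sim\pi$. Output
$$\psi=\frac{\theta}{\|r\|_\infty}\,1_R\,\phi\prod_{i\le j}\hat r_{t'_i}.$$

**For linear classes.** The sampler $\mathsf{Mono}(\bar k)$ draws $i$ and $j$ independently and uniformly from $\{0,\dots,\bar k\}$. It outputs the product of $i$ coordinates of $r$, drawn independently from $\pi$, and $j$ independent uniformly drawn coordinates of $(1,x)$. It guesses no region, which is why the dependence on $\kappa$ improves.

## 5 DISCUSSION, LIMITATIONS AND FUTURE WORK

Pooling target data over time can turn a tractable detection problem into an intractable one. Keeping the periods separate lets a learner exploit noise in the prevalence that it never observes.

Our shift condition (2) is stronger than that of Wald and Saria, which concerns only events in $\mathcal H$ at one level $\beta$. We also require separability and a novelty distribution that is the same in all periods. The polynomials are large, and we report no experiments.

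Two questions remain open. We do not know whether $\kappa$ can be removed from the exponent for general halfspaces. We also do not know whether a single period with random prevalence suffices.

## A PROOFS

### A.1 Proof of Proposition 2.1

In each case we give a hard source–target pair $(P,P')$. This proves the single-period claim. For the time series, put $P_t=(1-a_t)P+a_tP'$ with i.i.d. uniform bits $a_t$. Queries to $P_t$ can be simulated by queries to $P$ and $P'$.

**Halfspaces.** We use Nasser and Tiegel [2022, Theorem 4.1] with noise bound $1/2$ and optimal error at most $1/8$. Together with Conditions 1–3 on the instances in their Section 2, it gives the following.

There is a family of pairs $(D_+,D_-)$ of distributions on $\mathbb R^d$, each with a halfspace $h^*$, such that
$$D_+(h^*)=0,\qquad D_-\le D_+\text{ outside }h^*,\qquad\omega:=D_-(h^*)\ge3/4.$$
For some $\tau=d^{-\Theta(\log d/(\log\log d)^3)}$, no algorithm making $1/\tau$ queries of tolerance $\tau$ classifies the balanced mixture with error below $1/2-\tau$.

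Take $P=D_+$, $N=D_-(\cdot\mid h^*)$ and $P'=(D_++D_-)/2$. The prevalence is $\omega/2\ge3/8$. Outside $h^*$ we have $P/2\le P'\le P$, so the nominal distribution lies between $P/2$ and $2P$. A $(1/8,1/8)$-detector classifies the balanced mixture with error at most
$$\tfrac12\cdot\tfrac18+\tfrac12\big(1-\tfrac34\cdot\tfrac78\big)<\tfrac14.$$
The lower bound follows.

**Conjunctions.** Let $d$ be large, let $U$ be uniform on $\{\pm1\}^d$, and let $k$ be an even integer nearest to $\log_2d$. For a $k$-set $S$, let $h_S$ be the event that $x_i=1$ for all $i\in S$. Put
$$w_S(x)=\Big(\frac1k\sum_{i\in S}\frac{1+x_i}2\Big)^{k/2}\prod_{i\in S}x_i.$$
The Fourier expansion of $w_S$ involves only subsets of $S$ of size at least $k/2$. Also $w_S=1$ on $h_S$, and $|w_S|\le e^{-1/2}$ elsewhere. Hence $P=(1-w_S)U$ is a distribution with $P(h_S)=0$. Take $P'=U$. Its prevalence is $2^{-k}$, and its nominal distribution is at most $3P$.

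Let $\tau=(k/d)^{k/8}$ and let $S$ be uniformly random. Fix the algorithm's coins and answer each query by its mean under $U$. The queries and the output $g$ then do not depend on $S$. For fixed $|\phi|\le1$, Cauchy–Schwarz and Parseval give
$$\mathbb E_S\big(P[\phi]-U[\phi]\big)^2\le\sum_{|S'|\ge k/2}\hat\phi(S')^2\Pr(S'\subseteq S)\le\tau^4.$$
Suppose there are at most $1/\tau$ queries. Then, except with probability $2\tau$, all answers are $\tau$-accurate and $|P(g)-U(g)|\le\tau$.

Next, $N(g)-U(g)=\sum_{\emptyset\ne S'\subseteq S}\hat g(S')$. Since $\sum_{S'\subseteq S}k^{-|S'|}\le e$, Cauchy–Schwarz gives
$$\mathbb E_S\big(N(g)-U(g)\big)^2\le e\sum_{S'\ne\emptyset}(k^2/d)^{|S'|}\hat g(S')^2\le ek^2/d.$$
So $N(g)-P(g)<3/4$ with probability $1-o(1)$, and $g$ is not a $(1/8,1/8)$-detector. ∎

### A.2 Proof of Lemma 3.2

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\alpha_t^\circ=\mathbb E_t\alpha_t$ and $y_t=\mathrm{sign}(\alpha_t-\alpha_t^\circ)$. Define
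$$a_t=1+\frac{(1-\alpha_t^\circ)(y_t-\mathbb E_ty_t)}{\mathbb E_t|\alpha_t-\alpha_t^\circ|}.$$
Then $|a_t|\le3/\sigma$, $\mathbb E_ta_t=1$ and $\mathbb E_t[a_t\alpha_t]=1$. Since $Q_t$ is $\mathcal F_t$-measurable, (1) gives $\mathbb E_t[a_tP_t]=N$.

Set $b_0=1/(6\kappa)$, and $b_t=\sigma a_t/3$ for $t\ge1$. Then $6\kappa b_t\Gamma_t=a_t(P_t-P)$ has conditional mean $N-P$, and
$$K\,\mathbb E_{t\sim\pi}[b_t\Gamma_t]-N=\frac1T\sum_{t=1}^T\big(6\kappa b_t\Gamma_t-(N-P)\big).$$
At each point $x$, the summands are martingale differences of variance at most $(6\kappa\mu(x))^2$. The expected absolute value of their average is therefore at most $6\kappa\mu(x)/\sqrt T$. Sum over $x$ and use $\mu(\mathcal X)=2$. ∎

### A.3 Proof of Proposition 4.1

By Lemma 3.2 and Markov's inequality, with probability at least $1-\delta/2$ there is a vector $b\in[-1,1]^{T+1}$ with
$$\big\|N-K\,\mathbb E_{t\sim\pi}[b_t\Gamma_t]\big\|_1\le\eta/2.$$
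Condition on a sequence of periods for which this holds, and fix such a $b$. Since $\Delta_0\equiv0$, every test satisfies
$$\mathrm{err}(\psi)\le\eta/2+K\max_t|\Delta_t(\psi)|. \tag{3}$$
By Hoeffding's inequality, polynomially many samples make all estimates accurate, except with probability $\delta/4$. Assume they are accurate.

**Termination.** Let $\Phi(r)=\mu[\|f-r\|_2^2]$. Initially $\Phi\le2(T+1)$. We claim that each update direction satisfies $\mu[\langle f-r,v\rangle]\ge\xi$.

In step 1 this quantity is at least $P(A^c)-2\theta\ge\beta/4\ge\xi$. In step 3 it equals
$$\pm\mu\big[\psi\big((f_t-r_t)r_0-(f_0-r_0)r_t\big)\big]=\pm\Delta_t(\psi)\ge\xi.$$
In both cases $\mu[\|v\|_2^2]\le4$. Clipping does not increase $\Phi$, because $f$ takes values in the same box as $r$. Each update therefore lowers $\Phi$ by at least $\xi^2/2-\xi^2/4=\xi^2/4$.

To keep numbers short, round $r$ within its box to precision $\xi^2/(64(T+1))$ after each update. This raises $\Phi$ by at most $\xi^2/8$, so the algorithm returns within $M$ rounds. The function $r$ is evaluated by replaying the updates, which gives the time bound.

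**Items 1 and 2.** Item 1 follows from step 1. For item 2, call a round *bad* if a sampled test has $\max_t|\Delta_t(\psi)|>3\xi$ with probability more than $\xi$. The probability that some bad round draws no such test is at most $\delta/4$. Outside that event, the final round is not bad.

We always have $|\Delta_t(\psi)|\le3$. Hence $\mathbb E_\psi\max_t|\Delta_t(\psi)|\le6\xi$ in the final round, and (3) gives item 2.

**Item 3.** In the final round each guard test has $\max_t|\Delta_t|\le3\xi$. By (3), $\mathrm{err}(\psi_*)\le\eta$, which gives the first inequality.

The ratio $\|r\|_\infty/r_0$ equals $1$ on $A_0$, and equals $r_t\psi_t/\theta$ on $A_t$ for $t\ge1$. Also $\Gamma_t[r_0\psi_t]\le\theta\mu(A_t)$. Therefore
$$P\big[1_A\|r\|_\infty/r_0\big]\le P(A_0)+\sum_{t=1}^T\Big(\mu(A_t)+\frac{3\xi}\theta\Big)\le2+\frac{3T\xi}{\theta}\le3.\qquad∎$$

### A.4 Proof of Theorem 3.3, first item

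At error $1/4$, let the learner make $q$ queries of tolerance $\tau<1/2$. We enforce its resource bounds even when it receives invalid answers, and pad the list in $\mathsf{Learn}$ to length $q'=q+2$. Set
$$\ell=\frac\varepsilon{24},\qquad p=\frac{\varepsilon\theta}{8K},\qquad\zeta=\frac{\tau p}{32q'},$$
$$k=\Big\lceil\frac{2K}\ell\ln\frac1\zeta\Big\rceil,\qquad m=\Big\lceil\frac{kK}\ell\Big\rceil,\qquad\eta=\frac{\zeta\theta}{k2^{k+m}}.$$
In step 2 of $\mathsf{Learn}$, answer the queries by rejection sampling with $\mathrm{poly}(q/(\tau p))$ source samples. Take enough samples that, whenever $P(R)\ge p/2$, all answers are $\tau/2$-accurate with probability at least $5/6$. If too few samples fall in $R$, answer arbitrarily.

Run Algorithm 1 with this sampler. Since $1/\eta=\Lambda^{O(\kappa^2/\varepsilon^2)}$, the running time is as claimed.

**Lemma A.1.** *Fix $R$ with $P(R)\ge p/2$ and a nonnegative measure $\nu$ supported on $h^*$. With probability at least $1/2$, the list contains a function $\phi$ with*
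$$|P[1_R\phi]-\nu[\phi]|\ge\tau P(R)/2.$$

*Proof.* Let $D=P(\cdot\mid R)$ and $c=\nu(\mathcal X)/P(R)$. If $|c-1|\ge\tau/2$, the constant function works. Otherwise let $D_1=\nu/\nu(\mathcal X)$. Since $|D[\phi]-cD_1[\phi]|\ge|D[\phi]-D_1[\phi]|-|c-1|$, it suffices to find $\phi$ with $|D[\phi]-D_1[\phi]|>\tau$.

Consider the equal mixture of $D$ with label $0$ and $D_1$ with label $1$. It is labelled by $h^*$. Define an oracle for it that returns the sampler's answer whenever that answer is $\tau$-accurate, and the exact mean otherwise. This oracle is valid, so the learner succeeds against it with probability at least $2/3$.

Couple this run with the sampler's run, using the same coins and samples. With probability at least $1/2$, the former succeeds and the latter has accurate estimates. On this event, suppose that every listed $\phi$ has $|D[\phi]-D_1[\phi]|\le\tau$.

For a query $\chi$, the means under the two labelled distributions differ by $\frac12|(D-D_1)[\chi(\cdot,1)]|\le\tau/2$. By induction on the queries, the two runs coincide. Their common output $h$ has error at most $1/4$, so $D_1(h)-D(h)\ge1/2>\tau$. But $h$ is in the list, a contradiction. ∎

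Assume the conclusions of Proposition 4.1. It remains to show that $N(A)\le\varepsilon$. Suppose not. On $A$, put
$$\hat L=L/\|r\|_\infty\in[-K,K],\qquad W=\|r\|_\infty/r_0\le1/\theta.$$

**Step 1: $\hat L$ is often positive.** Since $\eta\le\varepsilon\theta/2$, item 3 gives $P[1_A\hat LW]\ge\varepsilon/2$ and $P[1_AW]\le3$. Points with $\hat L<2\ell$ contribute at most $6\ell=\varepsilon/4$ to the first integral. Elsewhere $\hat LW\le K/\theta$. Hence
$$P\big(A\cap\{\hat L\ge2\ell\}\big)\ge\frac{\varepsilon\theta}{4K}=2p.$$

**Step 2: a well-guessed region.** Let $\mathbb E^*$ denote expectation when each sign $z_i$ is instead drawn with mean $b_{t_i}$. This law has density at most $2^m$ with respect to the sampler's law. Under it, $\tilde L(x)$ is an average of $m$ independent variables in $[-K,K]$ with mean $\hat L(x)$. Hoeffding's lemma gives
$$\mathbb E^*\exp\Big(\frac kK\big(\pm(\tilde L-\hat L)-\ell\big)\Big)\le\exp\Big(\frac{k^2}{2m}-\frac{k\ell}K\Big)\le e^{-k\ell/(2K)}\le\zeta. \tag{4}$$

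By (4) with the minus sign, a point of $A$ with $\hat L\ge2\ell$ lies in $R$ with probability at least $1-\zeta\ge1/2$. Thus
$$\mathbb E^*P(R)\ge p. \tag{5}$$
Moreover, $1_R\le e^{k(\tilde L-\ell)/K}$ and $0\le(1-\hat L/K)^k\le e^{-k\hat L/K}$ on $A$. So (4) with the plus sign gives
$$\mathbb E^*P\big[1_R(1-\hat L/K)^k\big]\le\zeta. \tag{6}$$

**Step 3: reweighting the novel class.** On $A$, define
$$u=\frac1K\sum_{j=0}^{k-1}\Big(1-\frac{\hat L}K\Big)^j=\frac1K\sum_{j=0}^{k-1}\binom k{j+1}\Big(-\frac{\hat L}K\Big)^j.$$
The first expression shows that $u\ge0$ and $\hat Lu=1-(1-\hat L/K)^k$. Hence $\nu_R=\hat r_0u1_R\cdot N$ is a nonnegative measure supported on $h^*$. Given $R$, it does not depend on the randomness used to form the list. Put
$$Z=\sum_{\phi\in\text{list}}\big|P[1_R\phi]-\nu_R[\phi]\big|.$$
Lemma A.1 and (5) give
$$\mathbb E^*Z\ge\frac\tau4\,\mathbb E^*\big[P(R)\,1\{P(R)\ge p/2\}\big]\ge\frac{\tau p}8. \tag{7}$$

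**Step 4: the audit makes $Z$ small.** Let $\Psi_\phi=1_R\,\phi\,u/\|r\|_\infty$. Then
$$N[r_0\Psi_\phi]=\nu_R[\phi],\qquad P[L\Psi_\phi]=P\big[1_R\,\phi\,\big(1-(1-\hat L/K)^k\big)\big].$$
It follows that
$$Z\le q'\,P\big[1_R(1-\hat L/K)^k\big]+\sum_\phi\mathrm{err}(\Psi_\phi).$$

Expand $u$ by its second expression, and write
$$(\hat L/K)^j=\mathbb E_{t'}\prod_{i\le j}b_{t'_i}\hat r_{t'_i}.$$
Since $\mathrm{err}$ is a seminorm, $|b_t|\le1$ and $\binom k{j+1}\le2^k$, we obtain
$$\sum_\phi\mathrm{err}(\Psi_\phi)\le\frac{q'k2^k}{K\theta}\;\mathbb E_{\phi,j,t'}\,\mathrm{err}(\psi),$$
where $\psi$ is the test produced in step 3 of $\mathsf{Learn}$.

Now take $\mathbb E^*$. Changing to the sampler's law costs a factor of at most $2^m$. By (6) and item 2 of Proposition 4.1,
$$\mathbb E^*Z\le q'\zeta+\frac{q'k2^{k+m}\eta}{K\theta}\le2q'\zeta=\frac{\tau p}{16}.$$
This contradicts (7). ∎

### A.5 Proof of Theorem 3.3, second item

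A detector with constant recall and a very small false positive rate measures the prevalences up to a common factor. We use it to simulate the supervised learner directly.

Put $\varepsilon'=\sigma^2\varepsilon\beta/(32(1+\rho))$, and let $\tau'\le1$ be the learner's tolerance at error $\varepsilon'$. The steps below involve four events: concentration over periods, success of the first item, accuracy of all estimates, and success of one run of the learner. We allow each to fail with probability $\delta/4$.

**An explicit combination.** Let $\alpha^\circ$ be the common mean of the $\alpha_t$. Their variance is at least $\sigma^2$. Define
$$a_t=1+\frac{(1-\alpha^\circ)(\alpha_t-\alpha^\circ)}{\mathrm{Var}(\alpha_t)}=c_0+c_1\alpha_t.$$
Then $|c_0|,|c_1|\le\sigma^{-2}$. As in Appendix A.2, $\mathbb E[a_tP_t\mid\mathcal F_t]=N$.

Since $P_t\le(1+\rho)\mu$, the same martingale bound applies. For some $T'=\mathrm{poly}(\Lambda)$, with the required probability,
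$$\Big\|\frac1{T'}\sum_{t\le T'}a_tP_t-N\Big\|_1\le\frac{\tau'}4. \tag{8}$$
Let $\bar P$ and $\bar\alpha$ be the averages of $P_t$ and $\alpha_t$ over these periods. Evaluating (8) on $h^*$ and using $|a_t|\le2\sigma^{-2}$ gives $\bar\alpha\ge\sigma^2/4$.

**Measuring prevalence.** Use the first item to find a $(\beta_1,1/2)$-detector $g$, where $\beta_1=\sigma^2\tau'/(16(1+\rho))$. This takes time $\Lambda^{O(\kappa^2)}$.

Estimate each $P_t(g)$ by some $y_t\in[0,1]$ to within $(1+\rho)\beta_1$. By (1) and (2), $|y_t-\alpha_tN(g)|\le\sigma^2\tau'/8$. Since $N(g)\ge1/2$,
$$\Big|c_0+\frac{c_1}{N(g)}\,y_t-a_t\Big|\le\frac{\tau'}4.$$
Take a grid of spacing at most $\tau'/4$ on $[-2\sigma^{-2},2\sigma^{-2}]^2$. By (8), some grid point $(\tilde c_0,\tilde c_1)$ satisfies
$$\Big\|\frac1{T'}\sum_{t\le T'}(\tilde c_0+\tilde c_1y_t)P_t-N\Big\|_1\le\frac{3\tau'}4.$$

**Simulation.** For each grid point, run the learner $O(\log(1/\delta))$ times on the equal mixture of $P$ with label $0$ and $N$ with label $1$. Replace $N$ by that grid point's signed combination, and estimate all integrals to within $\tau'/4$. At the good grid point all answers are valid. So some candidate $h$ has $P(h)\le2\varepsilon'$ and $N(h)\ge1-2\varepsilon'$.

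**Selection.** Apply the constrained rule of Wald and Saria to this list of candidates. That is, estimate $P(h)$ and $\bar P(h)$ to within $\varepsilon'$, and maximize the second estimate subject to the first being at most $3\varepsilon'$.

The selected candidate $\hat h$ has $P(\hat h)\le4\varepsilon'\le\beta$, and
$$\bar\alpha N(\hat h)+4(1+\rho)\varepsilon'\ \ge\ \bar P(\hat h)\ \ge\ \bar\alpha(1-2\varepsilon')-2\varepsilon'.$$
Hence $1-N(\hat h)\le8(1+\rho)\varepsilon'/\bar\alpha\le\varepsilon$. If the learner is proper, we keep only candidates in $\mathcal H$. ∎

### A.6 Proof of Theorem 3.4

Run Algorithm 1 with the sampler $\mathsf{Mono}(\bar k)$ and an accuracy $\eta\le\varepsilon\theta/2$, both specified below. Assume the conclusions of Proposition 4.1. By item 3,
$$N(A)\le\frac{\sqrt{P[L^2]}+\eta}\theta.$$
It therefore suffices to prove
$$P[L^2]\le(\varepsilon\theta/2)^2. \tag{9}$$

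For $i,j\le\bar k$, the function $L^is^j/(K^i(d+1)^j)$ is an average of the sampler's tests of type $(i,j)$, with coefficients in $[-1,1]$. Item 2 then gives
$$\mathrm{err}(L^is^j)\le K^i(d+1)^j(\bar k+1)^2\eta. \tag{10}$$

**Second item.** Let $s_0$ be the value of $s$ on the support of $N$, and take $\bar k=1$. The function $\Psi=L(s_0-s)$ vanishes on the support of $N$. On the support of $P$ we have $L\Psi\ge2\gamma L^2$. By (10),
$$2\gamma P[L^2]\le\mathrm{err}(\Psi)\le4K(d+2)\eta.$$
The choice $\eta=\gamma\varepsilon^2\theta^2/(8K(d+2))$ proves (9).

**First item.** We use Newman's polynomial [Newman, 1964], in the dyadic form of Beigel et al. [1995]. Let $J=\lceil\log_2(1/\gamma)\rceil+1$. Let $n=O(\log\Lambda)$ be the least integer with
$$9^n\ge2K\qquad\text{and}\qquad3(2/9)^n\le(\varepsilon\theta/2)^2.$$
Put $k=2nJ$, $m=J^2$ and
$$G(z)=\prod_{j=0}^{J-1}(z+2^{-j})^{2n}\ge0.$$
For $z\in[\gamma,1]$, every ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1$, and one of them is at most $1/3$. Hence, on this interval,
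$$G(-z)\le9^{-n}G(z),\qquad\gamma^k\le G(z)\le2^k.$$
Define
$$\Psi=L^{2m}\big(G(s)-L\,G(-s)\big).$$

On the support of $N$,
$$\Psi\ge L^{2m}G(s)(1-9^{-n}K)\ge\gamma^kL^{2m}/2.$$
On the support of $P$,
$$L\Psi\le L^{2m}G(-s)\big(9^{-n}|L|-L^2\big)\le2^k\,9^{-2nm},$$
because the middle expression is positive only when $|L|<9^{-n}$.

The coefficients of $G$ are nonnegative and sum to at most $2^k$. Take $\bar k=\max(2m+1,k)$ and
$$\eta=\frac{9^{-2nm}}{2^{k+1}K^{2m+1}(d+1)^k(\bar k+1)^2}.$$
By (10), both $\mathrm{err}(\Psi)$ and $\mathrm{err}(L)$ are at most $9^{-2nm}$. Combining the two pointwise bounds, and using $(2/\gamma)^k\le2^{Jk}=4^{nm}$, gives
$$N[r_0L^{2m}]\le4\,(2/\gamma)^k\,9^{-2nm}\le4\,(2/9)^{2nm}.$$
The measure $r_0N$ has mass at most one, so Hölder's inequality gives $N[r_0|L|]\le2(2/9)^n$. Therefore
$$P[L^2]\le N[r_0L]+\mathrm{err}(L)\le3(2/9)^n,$$
which proves (9).

Finally, $\log(1/\eta)=O\big(nJ^2+nJ\log(2d)\big)=O\big(\log^3(\Lambda/\gamma)\big)$, which gives the running time. ∎
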